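# The Value Test for Online Statistical Model Checking from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the transition probabilities of a Markov decision process are known only through samples, each Bellman backup must be replaced by a statistical bound. The *value test* of Kueffner, Meggendorfer, Weininger and Wienhöft obtains such bounds from likelihood-ratio confidence sets. Their main result is that these sets are valid at all times, shrink to the true distribution, and can be optimised over by bisection in one variable. We give a shorter proof. Validity is a classical counting argument, and all the remaining claims rest on one application of the inequality of arithmetic and geometric means. The proof uses no derivatives, convex duality or martingale theory. It also covers unobserved successors and identifies the exact positivity condition that the result needs.

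## 1 Introduction

In a *Markov decision process* (MDP), choosing an action leads to a random successor state. Algorithms for MDPs repeatedly compute the expected value of that successor, the *Bellman backup*. In *statistical model checking* (SMC), the successor distribution is unknown and this expectation must be bounded from samples. If the algorithm decides for itself when to stop sampling, the bounds have to hold at all times simultaneously.

Kueffner et al. [5] solve this problem with *confidence sequences*. Their principal new method, and the best one in their experiments, is the value test. It retains every distribution that a sequential likelihood-ratio test does not reject, and minimises the backup over this set. We take their main theorem to be the guarantee for this method, which they state in two parts: correctness and convergence [5, Thm. 5], and computability [5, Thm. 6].

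However, their proof uses a separate tool for each claim. Convergence goes through relative entropy and Pinsker's inequality. The minimiser comes from Slater's condition and the Karush–Kuhn–Tucker (KKT) theorem. Bisection is then justified by computing a derivative and determining its sign with Cauchy–Schwarz.

**Contributions.** We replace these three arguments by one instance of the inequality of arithmetic and geometric means (AM–GM). Let $M$ be the test statistic after $t$ samples, $V$ the value vector, and $Q_\eta$ the candidate minimiser with parameter $\eta$. The main observation is that

$$Q_\eta \text{ is the unique minimiser of } \quad Q\mapsto(\eta+Q\cdot V)\,M(Q)^{1/t}.$$

Comparing $Q_\eta$ with a feasible $Q$ proves optimality. Comparing two candidates with each other proves the monotonicity needed for bisection. The underlying inequality also shows that the confidence sets have no limit point other than the true distribution.

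We prove all the claims of both theorems, with one necessary correction. Convergence and the bisection formula fail as originally stated if an observed successor was forecast with probability zero (App. A). We exclude exactly this case.

### Related Work

*Optimisation over Likelihood Sets.* The reduction to one variable is known. Nilim and El Ghaoui [9] derive it by Lagrangian duality. The closest earlier result is that of Filippi, Cappé and Garivier [2], who give the minimiser, including the case of unobserved successors. They use the KKT conditions and analyse the resulting scalar function separately. A revision [6] of [5] assumes strictly positive forecasts and treats unobserved successors explicitly. Its main text still obtains the minimiser from the KKT conditions.

*Direct Duality Arguments.* Honda and Takemura [4] study the related problem of minimising relative entropy under a mean constraint. For that problem, Garivier et al. [3, App. D] and Ming et al. [8, App. A.4] prove weak duality by a variational inequality closely related to our Lem. 1. They then analyse the maximiser of a concave dual function. That second step has no counterpart here.

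*Sequential Tests.* Our proof of validity is the classical first-crossing argument of Ville, Wald and Robbins [12, 13, 10], included for completeness. The use of compactness for convergence is in the spirit of Wald [14]. Lindon and Malek [7] treat the special case of Dirichlet forecasts.

*Exchange Arguments.* Lem. 1 is familiar in economics as cost minimisation for a Cobb–Douglas function. Adding two optimality inequalities to obtain monotonicity in a parameter is also a standard device, see Samuelson [11] and Everett [1]. Our contribution is to combine the two so that they replace both the KKT analysis and the derivative computation. We know of no earlier proof that does this.

## 2 Preliminaries

We use the strong law of large numbers, basic facts on continuity and compactness, and *weighted AM–GM*: if the weights $p_r>0$ sum to one and $x_r\ge0$, then $\prod_r x_r^{p_r}\le\sum_r p_rx_r$, with equality only if all $x_r$ are equal.

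### 2.1 Sampling a State-Action Pair

The results concern a single state-action pair. Let $R$ be its finite set of successors and $\mathcal D(R)$ the set of distributions on $R$. The unknown distribution $P\in\mathcal D(R)$ is positive on $R$, and the samples $Z_1,Z_2,\dots$ are i.i.d. with law $P$. For $V\colon R\to\mathbb R$ we write $Q\cdot V=\sum_rQ(r)V(r)$, so the Bellman backup is $P\cdot V$. We fix an error probability $\delta\in(0,1)$.

### 2.2 Test Confidence Sequences

A *predictor* $\nu$ assigns to each word $w\in R^*$ a probability measure on $\mathcal D(R)$. Only its mean $L_w=\int U\,\nu(w)(dU)\in\mathcal D(R)$ matters, and we call this the *forecast*. For $w=z_{1:t}$, define

$$K(w)=\prod_{i=1}^tL_{z_{1:i-1}}(z_i),\qquad M(Q;w)=\frac{K(w)}{\prod_{i=1}^tQ(z_i)},$$

$$\mathcal C(w)=\{Q\in\mathcal D(R)\mid M(Q;w)\le1/\delta\}.$$

We set $M=+\infty$ when the denominator vanishes. These are the statistic $M^\nu$ and the confidence set analysed in [5].

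The predictor is *consistent* if $L_{Z_{1:t}}\to P$ almost surely. This holds whenever $\nu(Z_{1:t})$ almost surely converges weakly to the point mass at $P$, because the coordinates $U\mapsto U(r)$ are bounded and continuous.

*Notation.* For $p,Q\in\mathcal D(R)$, let

$$G_p(Q)=\prod_{r:\,p(r)>0}Q(r)^{p(r)}.$$

If $\hat P$ is the empirical distribution of $w=z_{1:t}$, then

$$M(Q;w)=K(w)\big/G_{\hat P}(Q)^t.\tag{1}$$

## 3 Simplifying the Analysis of the Value Test

We first state the inequality and then its statistical and computational consequences. Complete proofs are in App. B.

### 3.1 The Inequality

**Lemma 1.** *Let $p,Q^\star\in\mathcal D(R)$, $W\colon R\to[0,\infty)$ and $\lambda>0$ satisfy $Q^\star(r)W(r)=\lambda p(r)$ for all $r\in R$. Then every $Q\in\mathcal D(R)$ satisfies*

$$\frac{G_p(Q)}{G_p(Q^\star)}\le\frac{Q\cdot W}{Q^\star\cdot W}.$$

*If $W$ is positive everywhere, the inequality is strict for $Q\ne Q^\star$.*

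Intuitively, a distribution that fits the data at least as well as $Q^\star$ must also have at least the same expected cost $W$. The choice $W=1$, $Q^\star=p$ gives

$$G_p(Q)<G_p(p)\qquad\text{for all }Q\neq p.\tag{2}$$

### 3.2 Correctness and Convergence

Write $\mathcal C_t=\mathcal C(Z_{1:t})$, and let $A$ be the event that $K(Z_{1:t})>0$ for all $t$.

**Theorem 1.**

- **(a)** *For every predictor, $\Pr[\forall t\ge1.\ P\in\mathcal C_t]\ge1-\delta$.*
- **(b)** *For a consistent predictor, the following holds almost surely on $A$: for every $\varepsilon>0$ and all sufficiently large $t$, each $Q\in\mathcal C_t$ satisfies $\|Q-P\|_1<\varepsilon$.*

By (a), with probability at least $1-\delta$, the set $\{Q\cdot V\mid Q\in\mathcal C_t\}$ contains the true backup for all $t$ and all $V$ simultaneously. The event $A$ is certain if the forecasts are positive, as they are for Dirichlet predictors. For $0<P(r)<1$, the single-transition result [5, Thm. 4] is the case of the two outcomes "$r$" and "not $r$".

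### 3.3 Computability

Fix $V\colon R\to\mathbb R$ and a word $w$ of length $t\ge1$ with $K(w)>0$. We drop $w$ from the notation. Let $S$ be the set of observed successors and let $\eta_0=-\min_{r\in R}V(r)$. For $\eta>\eta_0$, define

$$Q_\eta(r)=\lambda_\eta\,\frac{\hat P(r)}{\eta+V(r)}\quad(r\in S),\qquad Q_\eta(r)=0\quad(r\notin S),\tag{3}$$

where $\lambda_\eta>0$ makes the total mass one.

**Theorem 2.**

- **(a)** *If $M(\hat P)>1/\delta$, then $\mathcal C=\emptyset$. If $M(\hat P)=1/\delta$, then $\mathcal C=\{\hat P\}$.*
- **(b)** *If $M(Q_\eta)=1/\delta$, then $Q_\eta$ is the unique minimiser of $Q\cdot V$ over $\mathcal C$.*
- **(c)** *If $V$ is not constant on $S$, then $M(Q_\eta)$ is strictly decreasing in $\eta$.*
- **(d)** *Suppose that $M(\hat P)<1/\delta$, that $V$ is not constant on $S$, and that $S$ contains a minimiser of $V$. Then $M(Q_\eta)=1/\delta$ for exactly one $\eta>\eta_0$.*

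For $S=R$ and non-constant $V$, this is [5, Thm. 6], together with uniqueness of the minimiser. By (c), the root can be found by bisection. Upper bounds on the backup follow by replacing $V$ with $-V$.

*Unobserved successors.* For $S\ne R$, [5, Thm. 6] assigns the remaining mass to an unobserved successor of extreme value, without specifying how much remains. Thm. 2 leaves one case open, and Lem. 1 settles it with the formula of [2].

**Proposition 1.** *Suppose that $M(\hat P)<1/\delta$ and that no $\eta>\eta_0$ solves $M(Q_\eta)=1/\delta$. If $S$ contains a minimiser of $V$, then $\hat P$ minimises $Q\cdot V$ over $\mathcal C$. Otherwise, (3) also defines $Q_{\eta_0}$, and a minimiser is*

$$Q^\star=\kappa\,Q_{\eta_0}+(1-\kappa)\mathbf 1_{r_0},\qquad\kappa=\big(\delta M(Q_{\eta_0})\big)^{1/t}\in(0,1],$$

*where $\mathbf 1_{r_0}$ is the point mass at any minimiser $r_0$ of $V$.*

*Example 1.* Let $R=\{a,b,c\}$, $V=(1,2,0)$, $\delta=1/10$ and $w=ab$, with uniform forecasts. Then $\eta_0=0$, $Q_0=(\frac23,\frac13,0)$ and $M(Q_0)=\frac12$. By Thm. 2(c) there is no root, so $\kappa=1/\sqrt{20}$ and the minimum is $\frac43\kappa\approx0.298$. Optimising over the observed successors alone would give a value of at least $1$.

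### 3.4 Comparison with the Existing Proof

| Claim | Proof in [5] | Proof here |
|---|---|---|
| Validity | Martingale property, Ville's inequality, stopping-time lemma | Classical sum over first crossings |
| Convergence | Strong law, entropy decomposition, Pinsker's inequality, uniform estimates | Strong law, Lem. 1 at a limit point |
| Degenerate case | Strict convexity | Lem. 1 with $W=1$ |
| Optimality | Slater's condition, KKT theorem, complementary slackness | Lem. 1 with $W=\eta+V$ |
| Monotonicity | Differentiation, Cauchy–Schwarz | The optimality inequality at two parameters |
| Existence of the root | Intermediate value theorem | Intermediate value theorem |

## 4 Conclusion

Convergence of the value test, its worst-case distribution and the correctness of bisection all follow from one AM–GM inequality. In particular, monotonicity needs no calculation of its own, since it follows from the inequality that proves optimality. The same lemma handles successors that have not yet been observed.

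## References

1. Everett, H.: Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. Oper. Res. 11(3) (1963)
2. Filippi, S., Cappé, O., Garivier, A.: Optimism in reinforcement learning and Kullback-Leibler divergence. arXiv:1004.5229 (2010)
3. Garivier, A., Hadiji, H., Ménard, P., Stoltz, G.: KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. arXiv:1805.05071 (2018)
4. Honda, J., Takemura, A.: An asymptotically optimal bandit algorithm for bounded support models. In: COLT (2010)
5. Kueffner, K., Meggendorfer, T., Weininger, M., Wienhöft, P.: Confidence sequences for online statistical model checking of Markov decision processes. arXiv:2606.25797, version of June 2026
6. Kueffner, K., Meggendorfer, T., Weininger, M., Wienhöft, P.: Anytime-valid data-driven verification for MDPs. arXiv:2606.25797, revised version
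7. Lindon, M., Malek, A.: Anytime-valid inference for multinomial count data. In: NeurIPS (2022). arXiv:2011.03567
8. Ming, J., Ramdas, A., Shen, Y., Wang, R., Waudby-Smith, I.: Combining e-values using demi-supermartingales. arXiv:2603.10329 (2026)
9. Nilim, A., El Ghaoui, L.: Robust control of Markov decision processes with uncertain transition matrices. Oper. Res. 53(5) (2005)
10. Robbins, H.: Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist. 41(5) (1970)
11. Samuelson, P.A.: Foundations of Economic Analysis. Harvard University Press (1947)
12. Ville, J.: Étude critique de la notion de collectif. Gauthier-Villars (1939)
13. Wald, A.: Sequential tests of statistical hypotheses. Ann. Math. Statist. 16(2) (1945)
14. Wald, A.: Note on the consistency of the maximum likelihood estimate. Ann. Math. Statist. 20(4) (1949)

## A Positivity is Necessary

Let $|R|\ge2$. Once $K(Z_{1:t})$ vanishes, it stays zero. From then on $M(Q)=0$ for every $Q$ of full support, so all these distributions remain in the confidence set. Moreover, $M(Q_\eta)=0$ for every $\eta$. Hence convergence fails on every sample path outside $A$, and the equation $M(Q_\eta)=1/\delta$ has no solution when $K=0$. The positivity conditions in Sec. 3 therefore cannot be weakened.

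*Example 2.* Consistency does not imply positivity. Take the forecast to be the unsmoothed empirical distribution, as in $M^{\mathrm{MLE}}$ of [5]. It is consistent by the strong law. Almost surely some sample differs from $Z_1$, and the first such sample is forecast with probability zero. Thus $\Pr[A]=0$. The positive forecasts required in [6] avoid this problem.

## B Proofs

### B.1 The Inequality

*Proof (of Lem. 1).* Let $T$ be the support of $p$. The hypothesis shows that $Q^\star$ is positive on $T$, and summing it over $r$ gives $Q^\star\cdot W=\lambda$. By AM–GM,

$$\frac{G_p(Q)}{G_p(Q^\star)}\le\sum_{r\in T}p(r)\frac{Q(r)}{Q^\star(r)}=\frac1\lambda\sum_{r\in T}Q(r)W(r)\le\frac{Q\cdot W}{\lambda}.$$

Suppose that $W>0$ and both inequalities are equalities. By the first, $Q$ is proportional to $Q^\star$ on $T$. By the second, $Q$ vanishes outside $T$, as does $Q^\star$ by hypothesis. Both have mass one, so $Q=Q^\star$. ∎

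### B.2 Correctness and Convergence

*Proof (of Thm. 1).* **(a)** Call a word $w=z_{1:t}$ *bad* if $P\notin\mathcal C(w)$, that is, if $\Pr[Z_{1:t}=w]<\delta K(w)$. Let $B$ be the set of bad words with no bad proper prefix. A process that draws each letter from the current forecast begins with $w$ with probability $K(w)$. It can begin with at most one word of $B$, so $\sum_{w\in B}K(w)\le1$. Therefore

$$\Pr[\exists t.\ P\notin\mathcal C_t]=\sum_{w\in B}\Pr[Z_{1:|w|}=w]\le\delta\sum_{w\in B}K(w)\le\delta.$$

**(b)** Fix a sample path in $A$ on which both the forecasts and the empirical distributions $\hat P_t$ tend to $P$. By consistency and the strong law, almost every path in $A$ qualifies. Once $\hat P_t$ has full support, the definition of $\mathcal C_t$ gives, for each $Q\in\mathcal C_t$,

$$\prod_{r\in R}\left(\frac{Q(r)}{P(r)}\right)^{\hat P_t(r)}\ \ge\ \left(\delta\prod_{i=1}^t\frac{L_{Z_{1:i-1}}(Z_i)}{P(Z_i)}\right)^{1/t}.$$

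The factors indexed by $i$ are positive and tend to $1$, so the right-hand side tends to $1$.

Now let $Q$ be the limit of distributions $Q_j\in\mathcal C_{t_j}$ with $t_j\to\infty$. Since $x^y$ is continuous on $[0,\infty)\times(0,\infty)$, the display gives $G_P(Q)\ge G_P(P)$. By (2), $Q=P$. As $\mathcal D(R)$ is compact, only finitely many $\mathcal C_t$ can contain a point at distance at least $\varepsilon$ from $P$. ∎

### B.3 Computability

*Proof (of Thm. 2).* **(a)** By (1) and (2), $M(Q)>M(\hat P)$ for all $Q\ne\hat P$, which gives both claims.

For the next two parts, write $m(Q)=M(Q)^{1/t}$, $m_\eta=m(Q_\eta)$ and $v_\eta=Q_\eta\cdot V$. By (3), Lem. 1 applies with $p=\hat P$, $Q^\star=Q_\eta$ and $W=\eta+V>0$. By (1), it reads

$$(\eta+v_\eta)\,m_\eta<(\eta+Q\cdot V)\,m(Q)\qquad\text{for all }Q\ne Q_\eta.\tag{4}$$

**(b)** Every $Q\in\mathcal C\setminus\{Q_\eta\}$ has $0<m(Q)\le m_\eta$, so (4) gives $v_\eta<Q\cdot V$.

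**(c)** Let $\eta_0<\eta<\theta$. On $S$, the ratio $Q_\eta/Q_\theta$ is proportional to $1+(\theta-\eta)/(\eta+V)$, which is not constant. Thus $Q_\eta\ne Q_\theta$, and (4) applies in both directions:

$$(\eta+v_\eta)m_\eta<(\eta+v_\theta)m_\theta,\qquad(\theta+v_\theta)m_\theta<(\theta+v_\eta)m_\eta.$$

Adding these cancels $v_\eta m_\eta$ and $v_\theta m_\theta$, and leaves $(\theta-\eta)m_\theta<(\theta-\eta)m_\eta$. Hence $M(Q_\theta)<M(Q_\eta)$.

**(d)** The map $\eta\mapsto M(Q_\eta)$ is continuous. As $\eta\to\infty$, we have $Q_\eta\to\hat P$ and so $M(Q_\eta)\to M(\hat P)<1/\delta$. By assumption, there are $r_0,r_1\in S$ with $-\eta_0=V(r_0)<V(r_1)$. As $\eta\downarrow\eta_0$, the bound $Q_\eta(r_0)\le1$ forces $\lambda_\eta\to0$. Hence $Q_\eta(r_1)\to0$ and $M(Q_\eta)\to\infty$. The intermediate value theorem gives a root, which is unique by (c). ∎

*Proof (of Prop. 1).* If $S$ contains a minimiser of $V$, then $V$ is constant on $S$ by Thm. 2(d). So $\hat P\in\mathcal C$ attains the smallest possible value, $\min V$.

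Otherwise $\eta_0+V>0$ on $S$, so $Q_\eta$ and $M(Q_\eta)$ extend continuously to $\eta_0$. On $(\eta_0,\infty)$, the function $M(Q_\eta)$ avoids the value $1/\delta$ and has limit $M(\hat P)<1/\delta$ at infinity. It therefore stays below $1/\delta$, and $\kappa\in(0,1]$. Since $r_0\notin S$,

$$M(Q^\star)=\kappa^{-t}M(Q_{\eta_0})=1/\delta.$$

The function $W=\eta_0+V\ge0$ vanishes at $r_0$, so $Q^\star(r)W(r)=\kappa\lambda_{\eta_0}\hat P(r)$ for all $r\in R$. For every $Q\in\mathcal C$, (1) and Lem. 1 now give

$$1\le\frac{G_{\hat P}(Q)}{G_{\hat P}(Q^\star)}\le\frac{\eta_0+Q\cdot V}{\eta_0+Q^\star\cdot V}.$$

The last denominator equals $\kappa\lambda_{\eta_0}>0$, so $Q^\star\cdot V\le Q\cdot V$. ∎
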